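# A Bennett Concentration Inequality without Independence and Its Application to Suprema of Martingale Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Bousquet's Bennett inequality for sub-additive functions and the exponential Efron–Stein inequality hold, for bounded functions, under arbitrary dependence and with unchanged constants. The mean must be replaced by the largest mean among all sequences whose conditional laws obey a given constraint. This yields a functional Freedman inequality for martingale empirical processes with increments at most 1 and bounded predictable variances, indexed by any countable class. When the increments are also at least −1, a matching lower deviation bound for a suitably chosen sequence shows that this centering is the right one.

**Une inégalité de concentration de type Bennett sans indépendance et son application aux suprema de martingales empiriques**

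**Résumé.** *L'inégalité de Bousquet pour les fonctions sous-additives bornées subsiste, avec les mêmes constantes, pour des suites dépendantes quelconques. Il faut y remplacer l'espérance par la plus grande espérance compatible avec une contrainte sur les lois conditionnelles. On en déduit une forme fonctionnelle de l'inégalité de Freedman.*

## Version française abrégée

Soit $X_1,\dots,X_n$ une suite adaptée, de lois conditionnelles $P_1,\dots,P_n$. On suppose seulement que $(P_1,\dots,P_n)$ appartient à un borélien donné, et l'on note $\overline{\mathbb E}$ la borne supérieure des espérances sous cette contrainte. Soit $Z$ une fonction bornée qui vérifie partout les hypothèses de Bousquet, avec les paramètres $u$ et $\sigma^2$, pour chaque mesure produit admissible. Le théorème 2.1 donne, pour $\lambda\ge0$,
$$\log\mathbb E\,e^{\lambda(Z-\overline{\mathbb E}Z)}\le(e^\lambda-1-\lambda)\big(\sigma^2+(1+u)\overline{\mathbb E}Z\big).$$
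Le théorème 2.2 étend de même l'inégalité d'Efron–Stein exponentielle. Le théorème 2.3 traite les suprema de martingales à accroissements majorés par 1. Le théorème 2.5 en donne une réciproque lorsque les accroissements sont dans $[-1,1]$.

## 1. Introduction

Let $X_1,\dots,X_n$ be random variables in a Polish space $\mathcal X$, adapted to a filtration $(\mathcal A_k)$, and let $P_k$ be the conditional law of $X_k$ given $\mathcal A_{k-1}$. We look for deviation bounds for a function $Z$ of the sample that use only the laws $P_k$. The main example is $Z=\sup_{f\in\mathcal F}\sum_k(f(X_k)-P_kf)$.

For independent variables, this supremum obeys Talagrand's inequality [17]. The entropy method of Ledoux [9], Massart [11] and Rio [15] led Bousquet [5] to a Bennett inequality for a general class of sub-additive functions. For suprema of i.i.d. sums its variance factor is $\sigma^2+2\mathbb EZ$, where $\sigma^2$ is the largest variance of a single sum. For a single sum, on the other hand, independence is not needed: Freedman [6] proved Bennett's inequality for martingales. We prove a common extension of these two theorems.

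Earlier results for dependent data are of two kinds. Marton [10], Samson [16] and Adamczak [1] assume mixing or regeneration. For martingales, uniform bounds have been obtained from bracketing entropy [18], from smoothness of a norm [12, 7], and from sequential complexities [14, 13]. To our knowledge, none of the martingale bounds covers an arbitrary class with the constant 1 in front of the expectation and with the variance of a single sum. Nor do they treat general sub-additive functions.

The centering $\mathbb EZ$ cannot be kept. Take $X_k=\eta\varepsilon_ke_k$ in Euclidean space, where the $\varepsilon_k$ are random signs and $\eta\in\{0,1\}$ is a fair coin tossed at time 0. Then $Z=\|\sum X_k\|=\eta\sqrt n$ exceeds its mean by $\sqrt n/2$ with probability $1/2$, while Bousquet's bound would allow only $O(n^{1/4})$. We show that the centering is the only thing that has to change.

Let $\mathcal P$ be the set of Borel probability measures on $\mathcal X$, let $\mathcal T$ be a Polish space of labels, and fix a non-empty Borel set $\Theta\subset\mathcal P^n\times\mathcal T$. A *scheme* is a random element $(\theta,X)$ of $\Theta\times\mathcal X^n$, with $\theta=(P_1,\dots,P_n,t)$, defined on any filtered probability space, such that $X$ is adapted and $P_k$ is the conditional law of $X_k$ given $\mathcal A_{k-1}$. The label $t$ may depend on the whole sample. We write
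$$\overline{\mathbb E}\,Y=\sup_{\text{schemes}}\mathbb E\,Y(\theta,X).$$
If $\Theta$ is a single point, the $X_k$ are independent and $\overline{\mathbb E}=\mathbb E$.

The set $\Theta$ constrains the conditional laws, but not the way they depend on past observations. This is the usual situation in martingale inequalities. For a given mixing sequence, however, $\overline{\mathbb E}Z$ may be much larger than $\mathbb EZ$, so our results do not replace those of [10, 16, 1].

For a function of $(\theta,x)$, the symbols $\mathbb E_k$ and $\mathrm{Var}_k$ denote the mean and variance in $x_k$ under $P_k$, with $\theta$ and the other coordinates held fixed. We set
$$\psi(\lambda)=e^\lambda-1-\lambda,\qquad \phi(\lambda)=\lambda\psi'(\lambda)-\psi(\lambda),\qquad h(x)=(1+x)\log(1+x)-x.$$

## 2. Main Results

The hypotheses of the first theorem are those of [5, Theorem 2.1], imposed pointwise for each $\theta$. They are therefore checked as if the variables were independent.

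**THEOREM 2.1.** – *Let $F$, $F_k$, $F_k'$ $(1\le k\le n)$ be bounded Borel functions on $\Theta\times\mathcal X^n$, where $F_k$ does not depend on $x_k$. Let $W$ and $c$ be bounded Borel functions on $\Theta$, and let $u\ge0$. Suppose that, everywhere,*
$$F_k'\le F-F_k\le1,\qquad F_k'\le u,\qquad \mathbb E_kF_k'\ge0,\tag{1}$$
$$\sum_{k=1}^n(F-F_k)\le F,\qquad \sum_{k=1}^n\mathrm{Var}_kF_k'\le W.\tag{2}$$
*Put $Z=F(\theta,X)$. If $\overline{\mathbb E}[Z-c]\le0$, then for all $\lambda\ge0$,*
$$\overline{\mathbb E}\exp\Big(\lambda(Z-c)-\psi(\lambda)\big(W+(1+u)c\big)\Big)\le1.\tag{3}$$
*Hence, for every scheme and all $x,v>0$,*
$$\mathbb P\big[Z\ge c+x,\ W+(1+u)c\le v\big]\le e^{-vh(x/v)}.$$

One may always take $c=\overline{\mathbb E}Z$. If $W\le\sigma^2$, this gives
$$\log\mathbb E\,e^{\lambda(Z-\overline{\mathbb E}Z)}\le\psi(\lambda)\big(\sigma^2+(1+u)\overline{\mathbb E}Z\big)$$
for every scheme. This is Bousquet's bound with $\overline{\mathbb E}Z$ in place of $\mathbb EZ$. Since $c$ may be random, (3) also turns expectation bounds that depend on the conditional laws into exponential bounds.

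Taking $F_k'=0$ and $u=0$ covers bounded self-bounding functions, such as the rank in a matroid or the length of the longest increasing subsequence. They satisfy the Poisson upper tail bound of [3], with parameter $\overline{\mathbb E}Z$, under every scheme.

The second theorem extends the exponential Efron–Stein inequality of [4].

**THEOREM 2.2.** – *Let $F$ and $F_k\le F$ be bounded Borel functions on $\Theta\times\mathcal X^n$, where $F_k$ does not depend on $x_k$. Put $Z=F(\theta,X)$ and $\Gamma=\sum_k(F-F_k)^2$. For $s>0$ and $0<\lambda<1/s$,*
$$\log\overline{\mathbb E}\,e^{\lambda(Z-\overline{\mathbb E}Z)}\le\frac{\lambda s}{1-\lambda s}\log\overline{\mathbb E}\,e^{\lambda\Gamma/(2s)}.$$
*If $\Gamma\le v$, every scheme satisfies $\mathbb P[Z\ge\overline{\mathbb E}Z+x]\le e^{-x^2/(2v)}$ for $x>0$.*

We turn to empirical processes. Let $\mathcal M\subset\mathcal P^n$ be a non-empty Borel set. In the next three statements, a scheme is an adapted sequence with $(P_1,\dots,P_n)\in\mathcal M$. Write
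$$S(f)=\sum_{k=1}^n\big(f(X_k)-P_kf\big),\qquad V(f)=\sum_{k=1}^n\mathrm{Var}_{P_k}f.$$

**THEOREM 2.3.** – *Let $\mathcal F$ be a countable class of Borel functions. Suppose that, for all $(P_1,\dots,P_n)\in\mathcal M$, all $f\in\mathcal F$ and all $k$, we have $f\in L^2(P_k)$ and $f-P_kf\le1$ $P_k$-a.s. Suppose also that $V$ is bounded on $\mathcal M\times\mathcal F$. Let $c(f)=c(P_1,\dots,P_n,f)$ be bounded and Borel, with $\overline{\mathbb E}\sup_f(S(f)-c(f))\le0$. Then for all $\lambda\ge0$,*
$$\overline{\mathbb E}\exp\sup_{f\in\mathcal F}\Big(\lambda\big(S(f)-c(f)\big)-\psi(\lambda)\big(V(f)+2c(f)\big)\Big)\le1.\tag{4}$$
*In particular, let $m\ge\overline{\mathbb E}\sup_fS(f)$, $\sigma>0$ and $v=\sigma^2+2m$. For every scheme and $x>0$,*
$$\mathbb P\big[\exists f:\ S(f)\ge m+x,\ V(f)\le\sigma^2\big]\le e^{-vh(x/v)},$$
$$\mathbb P\Big[\exists f:\ S(f)\ge m+\sqrt{2vx}+\frac x3,\ V(f)\le\sigma^2\Big]\le e^{-x}.$$

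For a single function we may take $m=0$, which gives Freedman's inequality at time $n$. If $\mathcal M$ is a single point, we recover [5, Theorem 2.3] without assuming identical distributions (compare [8], where the constants are larger).

Any known expectation bound can serve as $m$:

- For $[0,1]$-valued functions and $\mathcal M=\mathcal P^n$, one may take twice the unnormalized sequential Rademacher complexity of $\mathcal F$ [14].
- Let $M$ be a martingale in a separable Hilbert space, started at 0, with increments of norm at most 1. Suppose its predictable covariance has trace at most $\tau^2$ and operator norm at most $\sigma^2$. Then one may take $m=\tau$, so $\|M_n\|\le\tau+\sqrt{2(\sigma^2+2\tau)x}+x/3$ with probability at least $1-e^{-x}$.

Letting $c$ depend on $f$ localizes the bound.

**COROLLARY 2.4.** – *In the setting of Theorem 2.3, suppose that $0\in\mathcal F$ and $0<\gamma\le1/4$. Put $m_\gamma=\overline{\mathbb E}\sup_f(S(f)-\gamma V(f))$. Under every scheme, with probability at least $1-e^{-x}$,*
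$$S(f)\le2\gamma V(f)+2m_\gamma+x/\gamma\quad\text{for all }f\in\mathcal F.$$

For example, let $-f$ be an excess loss and $\mathcal E(f)=-\sum_kP_kf$ its cumulative risk. Assume $V(f)\le B\mathcal E(f)$ with $B\ge1$, and take $\gamma=1/(4B)$. An empirical risk minimizer $\hat f$ satisfies $\mathcal E(\hat f)\le S(\hat f)$. Hence $\mathcal E(\hat f)\le4m_\gamma+8Bx$ with probability at least $1-e^{-x}$, even for adaptively collected data.

The last theorem shows that the centering is correct for each class and each constraint.

**THEOREM 2.5.** – *In the setting of Theorem 2.3, suppose moreover that $|f-P_kf|\le1$ $P_k$-a.s. and $V(f)\le\sigma^2$ throughout $\mathcal M\times\mathcal F$, where $\sigma>0$. Put $Z=\sup_fS(f)$, $m=\overline{\mathbb E}Z$ and $v=\sigma^2+2m$. For all $\lambda,x>0$,*
$$\inf_{\text{schemes}}\log\mathbb E\,e^{-\lambda(Z-m)}\le\psi(\lambda)v,\qquad \inf_{\text{schemes}}\mathbb P[Z\le m-x]\le e^{-vh(x/v)}.$$

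Thus every scheme stays below $m+\sqrt{2vx}+x/3$ with probability at least $1-e^{-x}$. Some scheme stays above $m-\sqrt{2vx}-x/3$ with at least that probability, up to an arbitrarily small error.

## 3. Sketch of the proofs

The entropy method rests on tensorization, which fails for a general scheme. But to bound a supremum of Laplace transforms, we only need a differential inequality for a scheme that nearly attains the supremum. Such a scheme behaves, in one direction, like a product measure.

The reason is that after observing $X_k=y$, the scheme could have continued as if it had observed $x_k$. By optimality it gains nothing by doing so. Let $X^{k,y}$ denote $X$ with its $k$th coordinate replaced by $y$.

**LEMMA 3.1.** – *Let $G$ be bounded and Borel on $\Theta\times\mathcal X^n$, and let $\varepsilon>0$. There is a scheme, in which $P_k$ is a function of $X_{<k}$ and $t$ is a function of $X$, with the following properties.*

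*(a) $\log\mathbb E\,e^G\ge\log\overline{\mathbb E}\,e^G-\varepsilon$.*

*(b) Let $Q=e^G\,\mathbb P/\mathbb E e^G$, and let $q_kP_k$ be the conditional law of $X_k$ under $Q$ given $x_{<k}$. For all $k$, $x_{\le k}$ and $y$,*
$$\log\frac{q_k(y)}{q_k(x_k)}\ge\log\mathbb E_Q\Big[e^{G(\theta,X^{k,y})-G(\theta,X)}\,\Big|\,x_{\le k}\Big]-\varepsilon.\tag{5}$$

In (5), $\theta=\theta(X)$ is not changed when $x_k$ is replaced. If $\Theta$ is a single point, (5) is an equality with $\varepsilon=0$.

Next we split the entropy of $Q$ in time order, as in [10, 16]. The following lemma bounds each term using only the one-sided information in (5).

**LEMMA 3.2.** – *Let $P$ be a probability measure and $q$ a density with $\log q$ bounded. Let $\lambda>0$ and $u\ge0$. Let $d(x)\le1$ and $\pi_x(y)\le u$ be bounded measurable functions with $\int\pi_x\,dP\ge0$ and*
$$\log q(y)-\log q(x)\ge\lambda\big(\pi_x(y)-d(x)\big)\quad\text{for all }x,y.$$
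*Then, with $\kappa=1+u$,*
$$\big(1+\kappa\psi'(\lambda)\big)\int q\log q\,dP\le\phi(\lambda)\int\big(\mathrm{Var}_P\pi_x+\kappa d(x)\big)\,q(x)\,P(dx).$$

Finally, Herbst's argument extends to a supremum of functions.

**LEMMA 3.3.** – *Let $(r_i)$ be $C^2$ functions on $(0,\lambda_0]$, with $r_i$ and $r_i''$ bounded on compact sets uniformly in $i$. Let $R=\sup_ir_i$ and $\eta\in\mathbb R$. Suppose that for every $\lambda$ and every $\delta>0$, some $i$ satisfies $r_i(\lambda)\ge R(\lambda)-\delta$ and $r_i'(\lambda)\le\eta+\delta$. Then $R(\lambda)-\eta\lambda$ is non-increasing.*

*Proof of Theorem 2.1.* – Lemmas 3.1 and 3.2 give the differential inequality of [5] for a nearly optimal scheme. By Lemma 3.3, the logarithm of the left side of (3), divided by $\lambda+(1+u)\psi(\lambda)$, is non-increasing. Its limit at 0 is $\overline{\mathbb E}[Z-c]$. □

*Proof of Theorem 2.2.* – Inequality (5) bounds the entropy by $\lambda^2\mathbb E_Q\Gamma/2$. We then decouple and integrate as in [4]. □

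*Proof of Theorem 2.3.* – We use $f$ as the label and apply Theorem 2.1 to the single sum $S(f)$. The supremum arises because the label can be chosen after the sample is seen. □

*Proof of Theorem 2.5.* – We follow the strategy that maximizes the mean, but apply it to a dilated and compensated version of the process. Compensation for left deviations, and the bound $e^\lambda\cosh\lambda$ used below, appear in [8]. □

The use of value functions for martingale inequalities is classical (Burkholder's method; see [13, 14] for the related minimax view of empirical processes). What we add is inequality (5) and its use in place of tensorization.

## Appendix: Detailed Proofs

A function $g$ is *upper semianalytic* if all the sets $\{g>a\}$ are analytic. We use the following facts from [2, Lemma 7.30 and Propositions 7.44–7.48, 7.50].

- Integrating such a function against a Borel kernel gives an upper semianalytic function.
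- So does taking its supremum over the sections of an analytic set. A finite supremum is attained within any given $\varepsilon>0$ by a universally measurable selector.
- Universally measurable maps and kernels can be composed and integrated.

All σ-fields are completed.

*Proof of Lemma 3.1.* – Let $\Theta_k$ be the projection of $\Theta$ on the first $k$ coordinates, which is analytic. Define backwards
$$u_n(P_{\le n},x)=\sup_{t:\,(P_{\le n},t)\in\Theta}G(P_{\le n},t,x),$$
$$u_{k-1}(P_{<k},x_{<k})=\sup_{P_k:\,P_{\le k}\in\Theta_k}\log\int e^{u_k(P_{\le k},x_{<k},y)}\,P_k(dy).$$
These functions are bounded and upper semianalytic. Under any scheme, $\exp u_k(P_{\le k},X_{\le k})$ is a supermartingale whose last term dominates $e^G$. Hence $\log\overline{\mathbb E}e^G\le u_0$.

Choose selectors attaining each of the $n+1$ suprema within $\varepsilon/(n+1)$. They define kernels $P_k(x_{<k})$ and a label $t(x)$, and thus a scheme. The kernels define conditional expectations at every history. Put $\tilde u_k(x_{\le k})=\log\mathbb E[e^G\mid x_{\le k}]$. Backward induction gives
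$$\tilde u_k(x_{\le k})\ge u_k(P_{\le k},x_{\le k})-\varepsilon\quad\text{for all }x_{\le k}.\tag{6}$$
The case $k=0$ is (a).

Now fix $k$, $x_{\le k}$ and $y$, and run the scheme from the history $x_{\le k}$. The laws it chooses are also admissible after the modified history $(x_{<k},y)$, because $\Theta$ does not involve the observations. So $\exp u_j(P_{\le j},X^{k,y}_{\le j})$, $j\ge k$, is a supermartingale too, and
$$u_k(P_{\le k},x_{<k},y)\ge\log\mathbb E\big[e^{G(\theta,X^{k,y})}\mid x_{\le k}\big].\tag{7}$$

The laws $P_{\le k}$ depend only on $x_{<k}$. We may therefore combine (7) with (6) at the history $(x_{<k},y)$:
$$\log\frac{q_k(y)}{q_k(x_k)}=\tilde u_k(x_{<k},y)-\tilde u_k(x_{\le k})\ge\log\frac{\mathbb E[e^{G(\theta,X^{k,y})}\mid x_{\le k}]}{\mathbb E[e^{G(\theta,X)}\mid x_{\le k}]}-\varepsilon.$$
This is (5). □

*Proof of Lemma 3.2.* – Put $\xi=\lambda^{-1}(\log q-\int\log q\,dP)$ and $b(x)=d(x)-\xi(x)$. The hypothesis says that
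$$D_x:=\xi-\pi_x+b(x)\ge0.$$
Let $e_x=\int\pi_x\,dP\ge0$. Then $\int D_x\,dP=b(x)-e_x$, so $b(x)\ge0$ and $\xi(x)\le d(x)\le1$ for every $x$.

The function $\bar\pi_x=\pi_x-e_x$ is centered and at most $u$. Since $\xi+\bar\pi_x$ is centered and $\xi-\bar\pi_x$ differs from $D_x$ by a constant,
$$\mathrm{Var}_P\xi-\mathrm{Var}_P\pi_x=\int D_x\,(\xi+\bar\pi_x)\,dP\le\kappa\,b(x).$$
In other words,
$$\mathrm{Var}_P\xi+\kappa\,\xi(x)\le\mathrm{Var}_P\pi_x+\kappa\,d(x).\tag{8}$$

Let $L(s)=\log\int e^{s\xi}dP$, so that $q=e^{\lambda\xi-L(\lambda)}$. For $s\ge0$ we have $L'(s)\ge0$, and hence $\xi-L'(s)\le1$. The derivatives $L''$ and $L'''$ are the second and third central moments of $\xi$ under the tilted law, so $L'''\le L''$. Thus $w(s)=e^{-s}L''(s)$ is non-increasing, with $w(0)=\mathrm{Var}_P\xi$.

Let $\nu$ be the measure $e^s\,ds$ on $[0,\lambda]$. It has mass $\psi'(\lambda)$ and first moment $\phi(\lambda)$. Moreover,
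$$H:=\int q\log q\,dP=\lambda L'(\lambda)-L(\lambda)=\int s\,w\,d\nu,\qquad \int\xi q\,dP=L'(\lambda)=\int w\,d\nu.$$
Since $w\le w(0)$, we get $H\le\phi(\lambda)\mathrm{Var}_P\xi$. Chebyshev's inequality for the oppositely monotone functions $s$ and $w$ gives $\psi'(\lambda)H\le\phi(\lambda)\int\xi q\,dP$. Add $\kappa$ times the second inequality to the first, and use (8) integrated against $q\,dP$. □

*Proof of Lemma 3.3.* – Let $\mu<\lambda$ lie in a fixed compact interval, and choose $i$ for $\lambda$ and $\delta$. Taylor's formula gives
$$R(\mu)\ge r_i(\mu)\ge R(\lambda)-\delta-(\eta+\delta)(\lambda-\mu)-C(\lambda-\mu)^2,$$
where $C$ depends only on the interval. Let $\delta\to0$. Summing the resulting inequality over a subdivision whose mesh tends to 0 removes the quadratic term. □

*Proof of Theorem 2.1.* – Put $\kappa=1+u$, $\beta(\lambda)=\lambda+\kappa\psi(\lambda)$ and
$$G_\lambda=\lambda F-\beta(\lambda)c-\psi(\lambda)W.$$
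To each scheme attach $r(\lambda)=\beta(\lambda)^{-1}\log\mathbb Ee^{G_\lambda}$, and let $R$ be the supremum of these functions. They satisfy the uniform bounds of Lemma 3.3, because $F$, $c$ and $W$ are bounded. As $\lambda\to0$, we have $r(\lambda)=\mathbb E[Z-c]+O(\lambda)$ uniformly over schemes. It is therefore enough to prove that $R$ is non-increasing.

Fix $\lambda>0$ and take the scheme of Lemma 3.1 for $G_\lambda$ and $\varepsilon\le1$. Below, $O(\varepsilon)$ depends only on $n$, $\lambda$, $u$ and the bounds on the functions. By the chain rule, the relative entropy of $Q$ is
$$H=\mathbb E_QG_\lambda-\log\mathbb Ee^{G_\lambda}=\mathbb E_Q\sum_{k=1}^nH_k,\qquad H_k=\int q_k\log q_k\,dP_k.$$

Fix $k$ and $x_{<k}$, which also fixes $P_k$. Define
$$d(x)=\mathbb E_Q\big[(F-F_k)(\theta,X)\mid x_{<k},X_k=x\big],$$
$$\pi_x(y)=\mathbb E_Q\big[F_k'(\theta,X^{k,y})\mid x_{<k},X_k=x\big].$$
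By (1) and Fubini's theorem, $d\le1$, $\pi_x\le u$ and $\int\pi_x\,dP_k\ge0$. By convexity of the variance,
$$\mathrm{Var}_{P_k}\pi_x\le\mathbb E_Q[\mathrm{Var}_kF_k'\mid x_{<k},X_k=x].$$

The functions $c$, $W$ and $F_k$ do not depend on $x_k$, so (1) gives
$$G_\lambda(\theta,X^{k,y})-G_\lambda(\theta,X)\ge\lambda\big(F_k'(\theta,X^{k,y})-(F-F_k)(\theta,X)\big).$$
By (5) and Jensen's inequality,
$$\log q_k(y)-\log q_k(x)\ge\lambda\big(\pi_x(y)-d(x)\big)-\varepsilon.$$

Apply Lemma 3.2 with the parameter $\lambda+\varepsilon$ and the functions $\lambda\pi_x/(\lambda+\varepsilon)\le u$ and $(\lambda d+\varepsilon)/(\lambda+\varepsilon)\le1$. All quantities involved are bounded, so
$$\beta'(\lambda)H_k\le\phi(\lambda)\,\mathbb E_Q\big[\mathrm{Var}_kF_k'+\kappa(F-F_k)\mid x_{<k}\big]+O(\varepsilon).$$
Integrating under $Q$, summing over $k$ and using (2), we obtain
$$\beta'(\lambda)H\le\phi(\lambda)\,\mathbb E_Q[W+\kappa Z]+O(\varepsilon).\tag{9}$$

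On the other hand, $\beta-\lambda\beta'=-\kappa\phi$ and $\beta'\psi-\beta\psi'=-\phi$. Differentiating $r$ with the scheme held fixed gives
$$\beta^2r'(\lambda)=\mathbb E_Q[\beta\,\partial_\lambda G_\lambda-\beta'G_\lambda]+\beta'H=\beta'H-\phi\,\mathbb E_Q[W+\kappa Z].$$
By (9), $r'(\lambda)\le O(\varepsilon)$. Also $r(\lambda)\ge R(\lambda)-\varepsilon/\beta(\lambda)$. Lemma 3.3 with $\eta=0$ now proves (3). The tail bound follows from Markov's inequality with $\lambda=\log(1+x/v)$. □

*Proof of Theorem 2.2.* – Fix $\lambda_0<1/s$. To each scheme attach $r(\lambda)=\lambda^{-1}\log\mathbb Ee^{\lambda Z}$. The supremum $R$ of these functions tends to $\overline{\mathbb E}Z$ at 0.

For $\lambda\le\lambda_0$, take the scheme of Lemma 3.1 for $G=\lambda F$, and define $H$, $H_k$ and $d$ as above. Since $F_k\le F$, inequality (5) and Jensen's inequality give
$$\log q_k(y)-\log q_k(x)\ge-\lambda d(x)-\varepsilon.$$
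With $a=\inf q_k$ and $g=\log(q_k/a)$, this means $0\le g\le\lambda d+\varepsilon$. Using $a-1-\log a\ge0$, we find
$$H_k\le\int(g-1+e^{-g})\,q_k\,dP_k\le\frac12\int(\lambda d+\varepsilon)^2q_k\,dP_k.$$
Jensen's inequality and summation over $k$ give $H\le\frac{\lambda^2}2\mathbb E_Q\Gamma+O(\varepsilon)$.

Put $K(\lambda)=\log\overline{\mathbb E}e^{\lambda\Gamma/(2s)}$. The variational formula for entropy gives $\frac\lambda{2s}\mathbb E_Q\Gamma\le H+K(\lambda)$. Hence
$$(1-\lambda s)H\le\lambda sK(\lambda)+O(\varepsilon).$$
The ratio $K(\lambda)/\lambda$ is non-negative and non-decreasing, so
$$r'(\lambda)=\frac H{\lambda^2}\le\eta+O(\varepsilon),\qquad\eta=\frac{s\,K(\lambda_0)}{(1-\lambda_0s)\lambda_0}.$$
Lemma 3.3 yields $R(\lambda_0)\le\overline{\mathbb E}Z+\eta\lambda_0$, which is the first claim. If $\Gamma\le v$, let $s\to0$ and apply Markov's inequality. □

*Proof of Theorem 2.3.* – The hypothesis on $c$ passes to subclasses. By monotone convergence we may therefore assume that $\mathcal F$ is finite.

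For $N\ge1$, clip $f-P_kf$ to $[-N,1]$ and subtract the $P_k$-mean of the clipped function. Call the result $g_{k,f}$. The subtracted mean lies in $[0,\mathrm{Var}_{P_k}f/N]$. So $g_{k,f}$ is bounded, centered and at most 1, and
$$\mathrm{Var}_{P_k}g_{k,f}\le\mathrm{Var}_{P_k}f,\qquad P_k|f-P_kf-g_{k,f}|\le\frac2N\mathrm{Var}_{P_k}f.$$
With $S^N(f)=\sum_kg_{k,f}(X_k)$, it follows that $\overline{\mathbb E}\max_f|S(f)-S^N(f)|\le C/N$, where $C=2|\mathcal F|\sup V$.

Apply Theorem 2.1 with $\Theta=\mathcal M\times\mathcal F$, $u=1$, $W=V(f)$ and
$$F=\sum_kg_{k,f}(x_k),\qquad F_k'=F-F_k=g_{k,f}(x_k).$$
Conditions (1) and (2) hold. Whatever the label, $F-c\le\max_f(S^N(f)-c(f))$, so $c+C/N$ is an admissible centering.

Choose as label a maximizer of the exponent in (3). This gives (4) with $S^N$ and $c+C/N$ in place of $S$ and $c$. Letting $N\to\infty$, Fatou's lemma gives (4).

For the tail bounds, take $c=m$ and apply Markov's inequality. The second bound follows from the first and the standard estimate $vh\big((\sqrt{2vx}+x/3)/v\big)\ge x$. □

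*Proof of Corollary 2.4.* – Apply (4) with $c(f)=\gamma V(f)+m_\gamma$ and $\lambda=\gamma$. With probability at least $1-e^{-x}$, every $f$ satisfies
$$S(f)\le\Big(1+\frac{2\psi(\gamma)}\gamma\Big)\big(\gamma V(f)+m_\gamma\big)+\frac{\psi(\gamma)}\gamma V(f)+\frac x\gamma.$$
The claim follows because $m_\gamma\ge0$ and $\psi(\gamma)\le0.6\,\gamma^2$ for $\gamma\le1/4$. □

*Proof of Theorem 2.5.* – Write $\psi=\psi(\lambda)$ and $\alpha=\lambda-2\psi$. We must show that
$$\inf_{\text{schemes}}\log\mathbb Ee^{-\lambda Z}\le\psi\sigma^2-\alpha m.\tag{10}$$
If $\alpha\le0$, this follows from $m\ge0$ and Bennett's inequality for a single $f$ under an independent scheme.

Let $\alpha>0$. We may assume that $\mathcal F$ is finite, since $m$ is the supremum of its values on finite subclasses. Put
$$g_k(y)=(f(y)-P_kf)_{f\in\mathcal F},\qquad w_k=(\mathrm{Var}_{P_k}f)_{f\in\mathcal F}.$$
We clip the coordinates of $g_k$ to $[-1,1]$, which changes them only on a $P_k$-null set. For $a\in\mathbb R^{\mathcal F}$, define
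$$U_n(P_{\le n},a)=\max_fa_f,\qquad U_{k-1}(P_{<k},a)=\sup_{P_k}\int U_k\big(P_{\le k},a+g_k(y)\big)\,P_k(dy).$$
The supremum is over those $P_k$ for which $P_{\le k}$ extends to an element of $\mathcal M$.

These functions are finite and upper semianalytic. As in Lemma 3.1, $U_0(0)\ge m$. In the variable $a$ they are convex and non-decreasing, and adding a constant to every coordinate adds that constant to the value. Their subgradients are therefore probability vectors.

Set $a_0=0$. At step $k$, select $P_k$ attaining the supremum at $(P_{<k},a_{k-1})$ within $\varepsilon$, draw $X_k$ from $P_k$, and put
$$a_k=a_{k-1}+\big(\lambda g_k(X_k)+\psi w_k\big)/\alpha.$$
Omitting the laws from the notation, we claim that
$$\mathbb E\big[e^{-\alpha U_k(a_k)}\mid\mathcal A_{k-1}\big]\le e^{-\alpha I},\qquad I=\int U_k(a_{k-1}+g_k)\,dP_k.\tag{11}$$

To prove this, fix the past and let $\rho_x$ be a subgradient of $U_k$ at $a_{k-1}+g_k(x)$. Put
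$$\xi(x)=U_k(a_{k-1}+g_k(x))-I,\qquad\pi_x=\langle\rho_x,g_k\rangle,\qquad b(x)=\pi_x(x)-\xi(x).$$
Then $\pi_x$ is centered, $|\pi_x|\le1$ and $\mathrm{Var}_{P_k}\pi_x\le\langle\rho_x,w_k\rangle$. By convexity, $D_x=\xi-\pi_x+b(x)$ is non-negative, and its mean is $b(x)$.

Let $L=\log\int e^{-\lambda\xi}dP_k$ and $q=e^{-\lambda\xi-L}$. Since $\xi\ge\pi_x+\xi(x)-1$, we have $e^L\le e^{-\lambda\xi(x)}e^\lambda\cosh\lambda$. Thus $q(x)\ge1-\tanh\lambda\ge1-\lambda$ for every $x$. Bennett's and Jensen's inequalities now give
$$\psi\langle\rho_x,w_k\rangle\ge\log\int e^{-\lambda\pi_x}dP_k\ge L+\lambda\int\big(D_x-b(x)\big)q\,dP_k\ge L-\lambda^2b(x).$$
Since $\lambda^2\le2\psi$, it follows that $L\le\psi\big(\langle\rho_x,w_k\rangle+2b(x)\big)$.

When $X_k=x$, the subgradient inequality yields
$$\begin{aligned}\alpha\big(U_k(a_k)-I\big)&\ge\alpha\xi(x)+2\psi\,\pi_x(x)+\psi\langle\rho_x,w_k\rangle\\&=\lambda\xi(x)+\psi\big(2b(x)+\langle\rho_x,w_k\rangle\big)\ge\lambda\xi(x)+L.\end{aligned}$$
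Changing signs, exponentiating and integrating in $x$ proves (11).

Finally, $I\ge U_{k-1}(a_{k-1})-\varepsilon$ and $\alpha U_n(a_n)\le\lambda Z+\psi\sigma^2$. Iterating (11) gives
$$\log\mathbb Ee^{-\lambda Z}\le\psi\sigma^2-\alpha m+n\alpha\varepsilon,$$
which proves (10). Markov's inequality with $\lambda=\log(1+x/v)$ gives the tail bound. □
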